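# On Deep Word-of-Mouth Social Learning: A Scalar Finite-Variance State Can Survive Infinite Total Noise Exactly When It Is Not Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Word-of-Mouth (WoM) social learning, Bayesian agents with a common prior pass their posterior means along a chain of links with additive Gaussian noise, and the last agent sets the next common prior. We study deep chains for a scalar state whose prior has finite, positive variance. If the prior is Gaussian, all information is lost whenever the link variances have an infinite sum. We prove that this property characterizes the Gaussian law: for every other such prior, there are link variances with infinite sum under which all agents have an arbitrarily small mean squared error. Moreover, given a non-Gaussian prior and a bound on the total noise, every chain with sufficiently accurate links becomes nearly lossless after the insertion of further agents of arbitrarily small total noise. The inserted variances depend on the prior. The same holds uniformly in time for an autoregressive state with non-Gaussian process noise.

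## I. Introduction

The output of one learning system increasingly serves as the input of another. Repeating this process can erase the diversity of the original data, as has been shown for recursively trained generative models [1] and in Bayesian models of human–AI interaction [2]. It is therefore important to know when such degradation is unavoidable.

Social learning [3], [4] offers a simple setting for this question. In the Word-of-Mouth (WoM) model of Da Col, Rojas and Krishnamurthy [5], the first agent measures a state. Every later agent sees only her predecessor's estimate in Gaussian noise, and the posterior of the last agent becomes public. With a Gaussian state, the agents are Kalman filters. The authors of [5] analyze the resulting Riccati equation and argue, from the data processing inequality, that deep hierarchies degrade information severely. Slow learning of a constant state has been proved for Gaussian chains [6] and for trees of linear estimators [7].

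Chains with nonlinear relays have been studied from other angles. Forwarding a posterior mean is known in communications as estimate-and-forward [8]. Jointly designed nonlinear relays can outperform linear ones [9], but no relays of bounded power preserve information over infinitely many links of a fixed noise level [10]. For agents who sample from their posteriors, Chazelle and Wang [11] sustain learning by letting the noise decrease. They use logarithmically growing samples for finitely many hypotheses, and summable noise variances for a Gaussian state.

We keep the agents and links of [5], but allow any scalar prior of finite variance $p>0$. Call the sum $t$ of the link variances the total noise. For a Gaussian prior and accurate links, the last agent has error close to $\min(p,t)$, and additional agents can only increase it. For every other prior, we show that this error can be made arbitrarily small, however large $t$ is. It suffices that each link be accurate enough and that suitable agents of arbitrarily small total noise be inserted.

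In the language of organizations, a manager can recover almost all the information of the front-line worker by adding intermediaries. These intermediaries have no information of their own and agree on no code. Like everyone else, they report their best estimate. The only design variables are their positions and noise levels, which depend on the public prior.

The paper makes three contributions, all for scalar states of finite variance and Gaussian link noise:

- We prove the insertion result for every non-Gaussian prior (Theorem 2). It follows that only Gaussian priors must be forgotten under infinite total noise (Corollary 1).
- We extend it, uniformly in time, to autoregressive states with non-Gaussian process noise, with the inserted agents chosen anew in each round (Theorem 3).
- We show that no insertion is needed when the support of the prior is nowhere dense (Theorem 4). Whether it is ever needed for a non-Gaussian prior and sufficiently accurate links remains open.

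Several known ideas enter the proofs. Sonoda and Murata [12] related deep compositions of Gaussian denoisers, with no noise between layers, to the backward heat equation. We also use Tweedie's formula [13], the small-noise behavior of the estimation error [14], the threshold $\sqrt{2\log(1/\eta)}$ from sparse estimation [15], and penalized maximizers in the spirit of Ekeland [16].

Section II describes the model and Section III contains the results and proofs. Section IV gives an example and a discussion, and Section V concludes.

*Notation:* $N$ is a standard normal variable, independent of the other variables, with density $\varphi$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. A law $\nu$ has characteristic function $\hat\nu$, quantile function $Q_\nu$, and integrated quantile function $G_\nu(u)=\int_0^uQ_\nu$. Points $u\in(0,1)$ are called levels. The set $\mathcal P$ of centered laws with finite variance carries the metric $W_2(\nu,\nu')=\|Q_\nu-Q_{\nu'}\|_{L^2(0,1)}$. Point masses count as Gaussian. The superscripts in $s^i,v^i,y^i,\hat x^i$ label agents.

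## II. Problem Formulation

### A. Model and Agent Description

The state evolves as

$$x_k=ax_{k-1}+w_k,\qquad k\in\mathbb N, \tag{1}$$

where $a\in\mathbb R$ and $x_0$ has finite variance. The $w_k$ are i.i.d., centered, independent of $x_0$, and have variance $q\in(0,\infty)$. None of these variables needs to be Gaussian.

A *hierarchy* is a finite sequence $\mathbf s=(s^1,\dots,s^m)$ of positive link variances. Put $\hat x_k^0=x_k$. In round $k$, agent $i$ observes $y_k^i$ and reports $\hat x_k^i$, where

$$y_k^i=\hat x_k^{i-1}+v_k^i,\qquad \hat x_k^i=\mathbb E[x_k\mid\mathcal F_{k-1},y_k^i]. \tag{2}$$

The noises $v_k^i\sim\mathcal N(0,s^i)$ are independent of each other and of the state. The public information $\mathcal F_k$ is generated by the observations of the last agent up to time $k$. The *public prior* is the law of $x_k$ given $\mathcal F_{k-1}$. When $x_0$ and $w_k$ are Gaussian, this is the WoM setup of [5].

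### B. Deep Hierarchies

Consider one round and drop the index $k$. After centering, the public prior is a law $\mu\in\mathcal P$ with variance $p$. For any law $\nu$, define

$$\Phi_s\nu=\text{law of }\ \mathbb E[X\mid X+\sqrt s\,N],\qquad X\sim\nu .$$

The tower property gives $\hat x^i=\mathbb E[\hat x^{i-1}\mid y^i]$. Hence the last report has law $\Phi_{\mathbf s}\mu=\Phi_{s^m}\cdots\Phi_{s^1}\mu$, and its mean squared error is

$$\mathrm{MSE}(\mu,\mathbf s)=p-\operatorname{Var}(\Phi_{\mathbf s}\mu). \tag{3}$$

Link $i$ increases the error by $\mathbb E(\hat x^{i-1}-\hat x^i)^2\in[0,s^i]$. In particular, (3) bounds the error of every agent.

The *total noise* of $\mathbf s$ is $|\mathbf s|=\sum_is^i$, and its *mesh* is $\max_is^i$. An *$\varepsilon$-extension* of $\mathbf s$ is obtained by inserting finitely many agents between the existing ones, with link variances that sum to at most $\varepsilon$. The original agents keep their link variances, and all agents follow (2) in the extended hierarchy.

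## III. Analysis of Deep WoM Learning

We first settle the Gaussian case. For a non-Gaussian prior, the argument has three parts. Agents of arbitrarily small total noise can create an atom in the limiting law of the report. An atom can then be maintained so that almost no information is lost across it. Finally, a maintained atom forces further atoms to appear, until they divide the line into small cells.

### A. Gaussian Priors

**Theorem 1.** *Let $\mu$ be Gaussian with variance $p>0$, and let $\mathbf s$ have total noise $t$ and mesh at most $s_0$. Then every extension $\mathbf s'$ of $\mathbf s$ satisfies*

$$\mathrm{MSE}(\mu,\mathbf s')\ge \mathrm{MSE}(\mu,\mathbf s)\ge\min(p,t)-\sqrt{ts_0}.$$

*No prior of variance $p$ has a larger error under $\mathbf s$ than $\mu$.*

*Proof.* The reports are Gaussian, with variances $z_0=p$ and $z_i=z_{i-1}^2/(z_{i-1}+s^i)$. The map $z\mapsto z^2/(z+s)$ is increasing and lies below the identity, which gives the first inequality. Moreover,

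$$p-z_m=\sum_i\frac{s^iz_{i-1}}{z_{i-1}+s^i}\ge\frac{tz_m}{z_m+s_0}.$$

If $z_m\ge\sqrt{ts_0}$, this is at least $t-\sqrt{ts_0}$. Otherwise $p-z_m\ge p-\sqrt{ts_0}$.

For any $\nu$ of variance $z$, comparison with the best linear estimator gives $\operatorname{Var}(\Phi_s\nu)\ge z^2/(z+s)$. The last claim follows by induction. ∎

### B. Reachable Laws

Write $\nu\xrightarrow{\theta}\nu'$ if $(\nu',\theta)$ lies in the closure, in $\mathcal P\times[0,\infty)$, of the pairs $(\Phi_{\mathbf s}\nu,|\mathbf s|)$. The empty hierarchy is allowed. We then say that $\nu'$ is *reachable* from $\nu$ at cost $\theta$.

**Lemma 1.** *Each $\Phi_s$ is continuous on $\mathcal P$. Reachability is transitive, with additive costs. The pairs reachable from $\nu$ at cost at most $\tau$ form a compact set. If $\nu\xrightarrow{\theta}\nu'$, then*

$$G_{\nu'}\ge G_\nu,\qquad W_2(\nu,\nu')^2\le\operatorname{Var}\nu-\operatorname{Var}\nu'\le\theta. \tag{4}$$

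*Proof.* Let $X\sim\nu$, and let $Y=X+\sqrt sN$ have density $f$ and quantile function $y(\cdot)$. The function $T(y)=\mathbb E[X\mid Y=y]$ has derivative $\operatorname{Var}(X\mid Y=y)/s\ge0$. Therefore

$$G_{\Phi_s\nu}(u)=\mathbb E[X;Y\le y(u)]. \tag{5}$$

This is at least $G_\nu(u)$, the minimum of $\mathbb E[X;A]$ over events of probability $u$.

Every report is a conditional expectation of $X$. This gives the rest of (4) for finite hierarchies, and (4) passes to limits. It also shows that the squared reports are uniformly integrable, which gives compactness.

If $\nu_j\to\nu$, the corresponding functions $f_j$ and $T_j$ converge pointwise. By Scheffé's lemma, $\Phi_s\nu_j\to\Phi_s\nu$ weakly. The squares are uniformly integrable by Jensen's inequality, so the convergence holds in $W_2$. Transitivity follows from this continuity. ∎

We measure the information lost across a level $u$ by the *flux*

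$$\Delta_s(u)=G_{\Phi_s\nu}(u)-G_\nu(u)\ge0 .$$

We say that $u$ *lies in an atom* of $\nu$ if $Q_\nu$ is constant near $u$. Away from atoms, the flux obeys an exact identity.

**Lemma 2.** *Let $X\sim\nu$, and let $f_r$ and $y_r(\cdot)$ be the density and quantile function of $Y_r=X+rN$. If $u$ does not lie in an atom of $\nu$, then for every $R>0$,*

$$\int_0^R\Delta_{r^2}(u)\,\frac{dr}{r^2}=\frac1R\int_0^R r\,f_r(y_r(u))\,dr. \tag{6}$$

*Proof.* Put $B_r=\{Y_r\le y_r(u)\}$ and

$$g(r)=\max_y\,[uy-\mathbb E(y-Y_r)_+].$$

The function $g$ is Lipschitz, $g(0)=G_\nu(u)$, and $g(r)=\mathbb E[Y_r;B_r]$ for $r>0$. The envelope theorem gives

$$g'(r)=\mathbb E[N;B_r]=-rf_r(y_r(u)).$$

By (5), $\Delta_{r^2}(u)=g(r)-rg'(r)-g(0)$, that is,

$$\frac{\Delta_{r^2}(u)}{r^2}=\frac{d}{dr}\,\frac{g(0)-g(r)}{r}.$$

It remains to show that $(g(0)-g(r))/r\to0$, for which $g'(r)\to0$ suffices.

By assumption, some event $A$ of the form $\{X\le z\}$ or $\{X<z\}$ has probability $u$. For an independent copy $(\tilde X,\tilde Y_r)$,

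$$\mathbb P(A\setminus B_r)\,\mathbb P(B_r\setminus A)\le\mathbb P(X<\tilde X,\ Y_r>\tilde Y_r)\to0 .$$

The two factors on the left are equal, so both tend to zero. Hence $\mathbb E[N;B_r]\to\mathbb E[N;A]=0$. ∎

### C. Creating an Atom

The next lemma is the source of the difference between Gaussian and non-Gaussian priors. We use Cramér's theorem [17]: if a sum of two independent variables is Gaussian, then so is each of them.

**Lemma 3.** *Let $\mu\in\mathcal P$ be non-Gaussian and $s>0$. Then $\Phi_s\mu$ has no density that extends to an entire function, and it is non-Gaussian.*

*Proof.* Use the notation of Lemma 1 with $\nu=\mu$. Since $\mu$ is not a point mass, $T$ is strictly increasing, and $\Phi_s\mu$ is not a point mass either. It thus suffices to prove the first claim.

The density $f$ is entire, with $|f(z)|\le Ce^{|z|^2/2s}$. Tweedie's formula $T(z)=z+sf'(z)/f(z)$ extends $T$ meromorphically. Let $F$ and $\tilde F$ be the distribution functions of $Y$ and $T(Y)$, and suppose that $\tilde F$ is entire. The identity $\tilde F\circ T=F$ holds on $\mathbb R$, and hence wherever $f\ne0$.

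A zero of $f$ would be a pole of $T$. A small punctured disk around it would be mapped onto a set containing a neighborhood of infinity. Since $F$ is bounded on that disk, $\tilde F$ would be bounded, hence constant, which is impossible.

So $f$ has no zeros. By Hadamard's factorization theorem, it is the exponential of a quadratic polynomial. Then $Y$ is Gaussian, and so is $\mu$, a contradiction. ∎

**Lemma 4.** *If $\mu\in\mathcal P$ is non-Gaussian, then laws with an atom are reachable from $\mu$ at arbitrarily small cost.*

*Proof.* Fix $\tau>0$ and put $\mu_1=\Phi_\tau\mu$. Suppose that no law reachable from $\mu_1$ at cost at most $\tau$ has an atom. Fix $\xi\ne0$ with $\hat\mu_1(\xi)\ne0$. By Lemma 1, the quantity

$$\log|\hat\nu(\xi)|+\int_0^1G_\nu(u)\,du-\frac{\xi^2\theta}{4} \tag{7}$$

has a maximizer among the pairs with $\mu_1\xrightarrow{\theta}\nu$ and $\theta\le\tau$. We claim that this maximizer has $\theta=\tau$. Assume that $\theta<\tau$.

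Let $X\sim\nu$, $Y=X+\sqrt sN$ and $X'=\mathbb E[X\mid Y]$. Then $X-X'=-\sqrt s\,(N-\mathbb E[N\mid Y])$. In the Taylor expansion of $e^{\mathrm i\xi X}$ around $X'$, the linear term has mean zero. Thus

$$\widehat{\Phi_s\nu}(\xi)=\hat\nu(\xi)+\frac{\xi^2s}{2}\,\mathbb E\big[e^{\mathrm i\xi X}(N-\mathbb E[N\mid Y])^2\big]+O(s^{3/2}). \tag{8}$$

In particular, the first term of (7) changes by $O(s)$ under $\Phi_s$. Maximality then gives $\int_0^1\Delta_s(u)\,du\le Cs$ for small $s$.

Since $\nu$ has no atoms, we may integrate (6) over $u$. As $\int_0^1f_r(y_r(u))\,du=\|f_r\|_2^2$, we obtain $\|f_r\|_2^2\le2C$ along a sequence $r\to0$. By weak compactness in $L^2$, $\nu$ has a density $\varrho$. Continuity of translations in $L^1$ now yields

$$\mathbb E\big|\mathbb E[N\mid Y]\big|\le\int|n|\,\varphi(n)\,\|\varrho(\cdot-\sqrt s\,n)-\varrho\|_1\,dn\to0 .$$

Fourth moments are bounded, so $\mathbb E[N\mid Y]\to0$ in $L^2$ as well (cf. [14]). Equation (8) becomes $\widehat{\Phi_s\nu}(\xi)=(1+\xi^2s/2)\hat\nu(\xi)+o(s)$. One more link therefore increases (7) by at least $\xi^2s/4+o(s)$. This contradiction proves the claim.

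Since $G_\nu\le0$ on $\mathcal P$, the maximum of (7) is at most $-\xi^2\tau/4$. Comparing with the pair $(\mu_1,0)$ gives $|\hat\mu_1(\xi)|\le C'e^{-\tau\xi^2/4}$, with $C'$ independent of $\xi$. By Fourier inversion, $\mu_1$ has an entire density, contradicting Lemma 3. Hence an atom is reachable from $\mu$ at cost at most $2\tau$. ∎

### D. Maintaining Atoms

A noisy link smears an atom into a narrow cluster. We show that further links can restore it. Say that $\nu$ has an *$(L,\eta)$-cluster on* an interval of levels $(v^-,v^+)$ if there is a $c\in\mathbb R$ such that, with $W=[c-L,c+L]$,

$$|Q_\nu-c|\le\frac L{10}\ \text{ on }(v^-,v^+),\qquad\int_W(z-c)^2d\nu\le\eta L^2,\qquad\int_W|z-c|\,d\nu\le\eta^{2/3}L .$$

For $\eta\le1$, both integral conditions follow from $\int_W|z-c|\,d\nu\le\eta L$. The link variance suited to such a cluster is

$$\sigma(L,\eta)=\frac{L^2}{32\log(1/\eta)}.$$

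**Lemma 5.** *For $M\in(0,1)$ and $\delta\in(0,1/20]$, there is $\eta_0\in(0,M/e)$ with the following property. Let $\nu\in\mathcal P$, $L>0$, $0<\eta\le\eta_0$ and $s=\sigma(L,\eta)$. There is a law $\nu^*$, reachable from $\Phi_s\nu$ at cost at most $\delta s$, such that whenever $\nu$ has an $(L,\eta)$-cluster on $(v^-,v^+)\supset(u-M,u+M)$:*

1. *$Q_{\nu^*}$ is constant on $(v^-+\delta\eta,\,v^+-\delta\eta)$;*
2. *$G_{\nu^*}(u)-G_\nu(u)\le\delta(\eta+s)$.*

*Proof.* We first prove a claim about one link, assuming only that $(v^-,v^+)\supset(u-M/2,u+M/2)$.

*Claim:* $\Phi_s\nu$ has a $(\delta L,\delta\eta)$-cluster on $(v^-+\delta\eta/2,\,v^+-\delta\eta/2)$, and $\Delta_s(u)\le3\eta^{2/3}L$.

The claim is invariant under scaling and translation. Scale so that $s=1$. Then $L=4\rho$, where $\rho=\sqrt{2\log(1/\eta)}$. Translate so that $\int_Wz\,d\nu=0$. Below, $C$ depends only on $M$, and $\eta$ is sufficiently small in terms of $M$ and $\delta$. Let $X\sim\nu$, $Y=X+N$ and $X'=T(Y)$, with $f$ and $T$ as in Lemma 1.

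Since $\nu(W)\ge M$, we have $|c|\le\eta^{2/3}L/M\le\rho/10$. Thus $W\supset[-3\rho,3\rho]$, and $|Q_\nu|\le\rho/2$ on $(v^-,v^+)$. Also,

$$\int_Wz^2d\nu\le16\eta\rho^2,\qquad\int_W|z|\,d\nu\le2\eta^{2/3}L,\qquad\nu\big(W\cap\{|z|>1/\rho\}\big)\le16\eta\rho^4 .$$

*Observations with $|Y|\le\rho$.* The interval $[-1/\rho,1/\rho]$ has mass at least $M/2$, so $f(y)\ge\varphi(y)/C$ for $|y|\le\rho$. For the same $y$,

$$f(y)T(y)=\int_Wz\,[\varphi(y-z)-\varphi(y)]\,d\nu(z)+O(\eta^3),$$

where the remainder accounts for the mass outside $W$. The bracket is at most $|z|$ in absolute value. If $|y|\ge\rho/2$, it is at most $C|z|/\rho$: use the mean value theorem for $|z|\le\rho/4$, and $\varphi\le1$ otherwise.

Hence $|fT|\le C\eta\rho^2$ for $|y|\le\rho/2$, and $|fT|\le C\eta\rho$ for $\rho/2\le|y|\le\rho$. Using $\int_{\rho/2}^\rho e^{y^2/2}dy\le2/(\eta\rho)$, we get

$$\mathbb E[|X'|;|Y|\le\rho]\le C\eta\rho^3,\qquad\mathbb E[X'^2;|Y|\le\rho]\le C(\eta^{7/4}\rho^5+\eta\rho)\le C\eta\rho. \tag{9}$$

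*Observations with $|Y|>\rho$.* Since $z\,\mathbb P(N>z)\le\varphi(z)$,

$$\mathbb E[\rho-X;\,X\le\rho/2,\,Y>\rho]\le\varphi(\rho-1/\rho)+16\eta\rho^4\varphi(\rho/2)\le C\eta .$$

The event $D=\{Y>\rho,\ X'\le\rho/4\}$ is determined by $Y$, so

$$\tfrac\rho4\,\mathbb P(D)\le\mathbb E[\tfrac\rho2-X';D]=\mathbb E[\tfrac\rho2-X;D]\le C\eta .$$

These two estimates give

$$\mathbb P(Y>\rho)\le1-v^++C\eta/\rho,\qquad\mathbb P(Y>\rho,\ X'\le\rho/4)\le C\eta/\rho. \tag{10}$$

The mirror inequalities hold for $Y<-\rho$.

*The new cluster.* Put $L'=\delta L\le\rho/5$. By (9) and (10),

$$\mathbb E[X'^2;|X'|\le L']\le C\eta\rho\le\delta\eta L'^2,\qquad\mathbb E[|X'|;|X'|\le L']\le C\eta\rho^3\le(\delta\eta)^{2/3}L' .$$

Splitting according to $Y>\rho$, $|Y|\le\rho$ and $Y<-\rho$, and using Chebyshev's inequality in the middle case, we also obtain

$$\mathbb P(X'>L'/10)\le1-v^++\frac{C\eta}{\delta^2\rho}\le1-v^++\frac{\delta\eta}2 .$$

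Together with its mirror image, this gives the required cluster, centered at $0$.

By (10) and its mirror image, the $u$-quantile of $Y$ lies in $[-\rho,\rho]$. From (5) and $G_\nu(u)\ge-\mathbb E X_-$, we get

$$\Delta_s(u)\le\mathbb E[X_+;Y\le\rho]+\mathbb E[X_-;Y>-\rho]\le\int_W|z|\,d\nu+O(\eta^3)\le3\eta^{2/3}L .$$

This proves the claim.

*Iteration.* Return to the original units and apply links of variance $\sigma(\delta^jL,\delta^j\eta)\le\delta^{2j}s$ for $j=0,1,\dots$. Those with $j\ge1$ have total noise at most $\delta s$. By (4), the resulting laws converge to some $\nu^*$.

Each end of the interval of levels moves by at most $\delta\eta\le M/2$ in total, so the claim applies at every step. The oscillation of the quantile function on the remaining interval tends to zero, which proves item 1. The fluxes at $u$ sum to at most

$$4\eta^{2/3}L=16\rho\,\eta^{1/6}\sqrt{\eta s}\le\delta(\eta+s),$$

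which proves item 2. ∎

To use Lemma 5 after every link of a deep hierarchy, we need its losses to be $o(s)$. We achieve this by first letting the atoms absorb all the nearby mass that they can absorb cheaply.

If $u$ lies in an atom of $\nu$, let $(u-h_u^-,u+h_u^+)$ be the largest open interval around $u$ on which $Q_\nu$ is constant. Otherwise put $h_u^\pm=0$. For a finite set $U$ of levels, define

$$\mathcal A_U(\nu)=\sum_{u\in U}\log(h_u^-h_u^+)\in[-\infty,0],\qquad\Gamma_U(\nu)=\sum_{u\in U}G_\nu(u).$$

The function $\Gamma_U$ is continuous. The function $\mathcal A_U$ is upper semicontinuous, because constancy on an interval survives $L^2$ limits of quantile functions. Call $\nu$ *$K$-stable for $U$* if

$$\mathcal A_U(\nu')-\mathcal A_U(\nu)\le K\,[\theta+\Gamma_U(\nu')-\Gamma_U(\nu)]\qquad\text{whenever }\nu\xrightarrow{\theta}\nu' .$$

**Lemma 6.** *Given $K\ge1$, $M\in(0,1)$, $n\in\mathbb N$ and $\kappa>0$, there is $s_0>0$ with the following property. Let $|U|\le n$, let $\nu$ be $K$-stable for $U$ with $\mathcal A_U(\nu)\ge\log M$, and let $0<s\le s_0$. Then $\Phi_s\nu\xrightarrow{\theta}\nu^*$ for a pair satisfying*

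$$\theta\le\kappa s,\qquad\Gamma_U(\nu^*)-\Gamma_U(\nu)\le\kappa s,\qquad\mathcal A_U(\nu)-\mathcal A_U(\nu^*)\le\kappa s .$$

*Proof.* Put $A=2\cdot10^4K$. Choose $\delta$ so that $n\delta(4/M+K)\le10^{-4}$ and $4n\delta(A+1)/M\le\kappa$, and take $\eta_0$ from Lemma 5. Note that $h_u^\pm\ge M$ for $u\in U$. With $c_u=Q_\nu(u)$, set

$$b(L)=\sum_{u\in U}\nu(0<|z-c_u|\le L),\qquad d(L)=\sum_{u\in U}\frac1L\int_{|z-c_u|\le L}|z-c_u|\,d\nu\le b(L).$$

Suppose that $d(L)\le\eta\le\eta_0$. For each $u\in U$, the law $\nu$ then has an $(L,\eta)$-cluster on the levels where $|Q_\nu-c_u|\le L/10$. Apply Lemma 5. Each length $h=h_u^\pm$ becomes at least $h+g-\delta\eta$, where $g$ is the mass within distance $L/10$ on that side of the atom. Since $h+g\le1$, its logarithm increases by at least $g-2\delta\eta/M$. Therefore

$$\mathcal A_U(\nu^*)-\mathcal A_U(\nu)\ge b(L/10)-\frac{4n\delta\eta}M,\qquad\Gamma_U(\nu^*)-\Gamma_U(\nu)\le n\delta\big(\eta+\sigma(L,\eta)\big). \tag{11}$$

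The cost of reaching $\nu^*$ from $\nu$ is at most $(1+\delta)\sigma(L,\eta)$. Stability now gives

$$b(L/10)\le10^{-4}\big(\eta+A\sigma(L,\eta)\big).$$

For small $L$, let $\eta(L)$ be the solution in $(0,1/e)$ of $\eta=A\sigma(L,\eta)$, that is, of $32\eta\log(1/\eta)=AL^2$. Then $A\sigma(L,\eta)\le\eta$ for $\eta(L)\le\eta<1/e$. Choose $L_0$ so that $\eta(L)\le\eta_0$ and $\eta(L/10)\ge10^{-3}\eta(L)$ for all $L\le L_0$. We conclude that

$$b(L/10)\le2\cdot10^{-4}\max\{d(L),\eta(L)\}\qquad\text{if }L\le L_0\text{ and }d(L)\le\eta_0. \tag{12}$$

By Fubini's theorem, $\int_0^\infty d(L)\,dL/L\le n$. Hence $d(L)\le\eta_0$ for some $L\in[L_0e^{-n/\eta_0},L_0]$. By (12) and the monotonicity of $b$, we have $b\le\eta_0$ on $(0,L_1]$, where $L_1=L_0e^{-n/\eta_0}/10$. For $L\le L_1$, (12) then yields

$$\frac{b(L/10)}{\eta(L/10)}\le\frac15\max\Big\{\frac{b(L)}{\eta(L)},1\Big\}.$$

On $[L_1/10,L_1]$, the ratio $b(L)/\eta(L)$ is at most $\eta_0/\eta(L_1/10)$. Iterating, we find $L_2>0$, independent of $\nu$ and $U$, such that $b(L)\le\eta(L)\le\eta_0$ for all $L\le L_2$.

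Finally, for small $s$, put $\eta=As$ and define $L$ by $\sigma(L,\eta)=s$. Then $\eta=\eta(L)$ and $L\le L_2$, so $d(L)\le\eta$. Lemma 5, (11) and the choice of $\delta$ give the three bounds. ∎

### E. Non-Gaussian Priors

Near a maintained atom the flux is small, while Lemma 2 forces it to be large on any stretch without atoms. The next lemma uses this conflict to produce new atoms.

**Lemma 7.** *Let $U$ be finite and nonempty with $\mathcal A_U(\nu)>-\infty$, and let $J\subset(0,1)$ be a nonempty open interval. At arbitrarily small cost, one can reach from $\nu$ a law $\nu'$ with $\mathcal A_{U\cup\{u\}}(\nu')>-\infty$ for some $u\in J$.*

*Proof.* Shrinking $J$, write $J=(u_1,u_1+\ell)$ with closure in $(0,1)$. We may assume that $U\cap J=\emptyset$. After a reflection if necessary, some $u_0\in U$ satisfies $u_0\le u_1$. By Chebyshev's inequality, there is a $B$ that bounds $|Q|$ on $[u_0,u_1+\ell]$ for every centered law of variance at most $\operatorname{Var}\nu+1$.

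Fix a small $\gamma\in(0,\ell)$, and put $\Lambda=\log(\ell/\gamma)$ and $\lambda=\Lambda^2/(8B)$. For $u\in[u_0,u_1]$ and laws $\pi$ reachable from $\nu$, define

$$H_u(\pi)=\int_\gamma^\ell\frac{G_\pi(u+v)-G_\pi(u)}{v^2}\,dv .$$

Then $|H_u|\le B\Lambda$. Since $G_\pi$ is convex, $H_u(\pi)$ is nondecreasing in $u$.

We proceed in stages, starting from $(\pi,u)=(\nu,u_0)$. At the start of a stage, $u\in[u_0,u_1]$ and $\mathcal A_V(\pi)>-\infty$, where $V=U\cup\{u\}$. Choose $\beta>0$ with $\beta|\mathcal A_V(\pi)|\le\gamma$. Let $(\bar\pi,\theta)$ maximize

$$\beta\mathcal A_V(\bar\pi)+H_u(\bar\pi)-\lambda\theta\qquad\text{subject to }\pi\xrightarrow{\theta}\bar\pi .$$

A maximizer exists by Lemma 1 and upper semicontinuity. Comparison with $(\pi,0)$ gives $\mathcal A_V(\bar\pi)>-\infty$ and

$$\lambda\theta\le H_u(\bar\pi)-H_u(\pi)+\gamma. \tag{13}$$

By (4), any further move decreases $H_u$ by at most $1/\gamma$ times the increase of $G(u)$. Hence $\bar\pi$ is $K$-stable for $V$, with $K=\max\{1,\lambda/\beta,1/(\beta\gamma)\}$.

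Let $\Delta_s$, $f_r$ and $y_r$ now refer to $\bar\pi$. By Lemma 6, a link of variance $s$ can be followed by a move of cost $o(s)$ such that, overall, $\mathcal A_V$ decreases by at most $o(s)$ and $G(u)$ increases by $o(s)$. Each $G(u+v)$ increases by at least $\Delta_s(u+v)$. Maximality therefore implies

$$\int_\gamma^\ell\Delta_s(u+v)\,\frac{dv}{v^2}\le\lambda s+o(s). \tag{14}$$

On the other hand, $y_r'=1/f_r(y_r)$. For $r\le1$, the Cauchy–Schwarz inequality gives

$$\int_\gamma^\ell f_r(y_r(u+v))\,\frac{dv}{v^2}\ge\frac{\Lambda^2}{y_r(u+\ell)-y_r(u+\gamma)}\ge\frac{\Lambda^2}{2B}=4\lambda .$$

Suppose that no level in $(u+\gamma,u+\ell)$ lies in an atom of $\bar\pi$. Integrate (6) at level $u+v$ against $dv/v^2$. The right side is at least $2\lambda R$, while by (14) the left side is at most $\lambda R+o(R)$. This is impossible for small $R$.

So some $u'\in(u+\gamma,u+\ell)$ lies in an atom of $\bar\pi$. If $u'>u_1$, then $u'\in J$ and we stop. Otherwise we start a new stage from $(\bar\pi,u')$.

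There are at most $1/\gamma$ stages. Summing (13) and using the monotonicity of $H_u$ in $u$, the total cost is at most

$$\frac{2B\Lambda+1}{\lambda}=\frac{8B(2B\Lambda+1)}{\Lambda^2}.$$

This tends to zero as $\gamma\to0$. ∎

These lemmas lead to the main theorem. We state it uniformly over compact sets of priors, as needed for the dynamic model.

**Theorem 2.** *Let $\mathcal K\subset\mathcal P$ be a compact set of non-Gaussian laws, for instance a single one. For all $t,\varepsilon>0$ there is $s_0>0$ such that the following holds. For every $\mu\in\mathcal K$, every hierarchy $\mathbf s$ with total noise at most $t$ and mesh at most $s_0$ has an $\varepsilon$-extension $\mathbf s'$ with*

$$\mathrm{MSE}(\mu,\mathbf s')<\varepsilon .$$

*Proof.* By compactness, it suffices to fix a non-Gaussian $\mu$, of variance $p$, and find one $s_0$ for all priors $\mu'$ in a neighborhood of $\mu$. Choose $\zeta\in(0,1)$ with $17\zeta\le\sqrt p$, $36\zeta\sqrt p<\varepsilon$ and $3\zeta^2<\varepsilon$.

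For $1\le j<n$, let $J_j=(\frac{2j-1}{2n},\frac{j}{n})$. A set $U$ consisting of one level from each $J_j$ divides $(0,1)$ into cells with lengths between $\frac1{2n}$ and $\frac3{2n}$. Let $\Pi$ be the orthogonal projection in $L^2(0,1)$ that averages over these cells. Fix $n\ge2$ so large that $\|\Pi Q_\mu\|\ge\sqrt p-\zeta$ for every such $U$. Then every $\pi\in\mathcal P$ satisfies

$$\sqrt{\operatorname{Var}\pi}\ge\|\Pi Q_\pi\|\ge\sqrt p-\zeta-4n\max_{u\in U}|G_\pi(u)-G_\mu(u)|. \tag{15}$$

Put $\tau=\zeta/n$.

*Step 1: creating the atoms.* By Lemma 4 and $n-1$ applications of Lemma 7, we can reach from $\mu$, at cost less than $\tau^2$, a law $\nu$ with $\mathcal A_U(\nu)>-\infty$ for some such $U$. Choose $M>0$ so that $Q_\nu$ equals a constant $c_u$ on $(u-2M,u+2M)$ for each $u\in U$.

Take $\delta=1/20$ and $\eta=\eta_0$ in Lemma 5. Choose $L$ so small that $\sigma(L,\eta)\le\tau^2/2$ and $\nu(0<|z-c_u|\le L)<\eta$ for all $u\in U$. Every law in some open neighborhood $\mathcal O$ of $\nu$ then has an $(L,\eta)$-cluster on each $(u-M,u+M)$. Indeed, the quantiles at $u\pm M$ are continuous at $\nu$, and the integral of $|z-c_u|$ over $[c_u-L,c_u+L]$ is upper semicontinuous.

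Choose a finite hierarchy $\mathbf r$ with $|\mathbf r|<\tau^2$ and $\Phi_{\mathbf r}\mu\in\mathcal O$. For $\mu'$ close to $\mu$ and $s^1$ small, Lemma 1 gives

$$\Phi_{\mathbf r}\Phi_{s^1}\mu'\in\mathcal O,\qquad W_2(\Phi_{s^1}\mu',\mu)\le\tau,\qquad W_2(\mu',\mu)\le\zeta .$$

Lemma 5 now provides a law $\nu_1$, reachable from $\Phi_{s^1}\mu'$ at cost at most $2\tau^2$, with

$$\mathcal A_U(\nu_1)\ge-A_0:=-2n\log(2/M),\qquad|G_{\nu_1}-G_\mu|\le3\tau .$$

The constant $A_0$ depends on neither $\mu'$ nor $\mathbf s$.

*Step 2: passing the remaining links.* Put $K=(A_0+1)/\tau^2$. Take $s_0$ small enough for Step 1, and for Lemma 6 with the parameters $K$, $e^{-A_0-1}$, $n$ and $\kappa=1/((2K+1)t)$. If the current law is $\pi$, and the noise inserted since $\nu_1$ is $\Theta$, define the score

$$S=\mathcal A_U(\pi)-K\,[\Theta+\Gamma_U(\pi)-\Gamma_U(\nu_1)].$$

Initially $S\ge-A_0$. For $i=2,\dots,m$, perform two operations. First, move to a reachable pair that maximizes the score. This does not decrease $S$, and the new law is $K$-stable. Second, apply the link $s^i$, followed by the move of Lemma 6. This decreases $S$ by at most $(2K+1)\kappa s^i=s^i/t$.

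By induction, $S\ge-A_0-1$ throughout. Since the bracket is nonnegative, also $\mathcal A_U\ge-A_0-1$, so Lemma 6 applies at every step. Since $\mathcal A_U\le0$, the bracket is at most $\tau^2$.

The final law $\nu_m$ is thus obtained with inserted noise at most $3\tau^2<\varepsilon$, and $|G_{\nu_m}-G_\mu|\le4\tau$ on $U$. By (15),

$$\operatorname{Var}\mu'-\operatorname{Var}\nu_m\le(\sqrt p+\zeta)^2-(\sqrt p-17\zeta)^2\le36\zeta\sqrt p<\varepsilon .$$

*Step 3: finitely many agents.* The construction uses finitely many moves, each a limit of finite hierarchies. By continuity, we may replace them, from last to first, by finite hierarchies while keeping both strict inequalities. Finally, delete the agents inserted after agent $m$, which does not increase the error. The result follows from (3). ∎

**Remark 1.** *The sensor noise $s^1$ need not be small. By Lemma 3, Theorem 2 applies to the law of the first report. If the other links are accurate enough, an extension therefore brings the error of the last agent within $\varepsilon$ of that of the first.*

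**Corollary 1.** *Let $\mu\in\mathcal P$ have variance $p>0$.*

1. *If $\mu$ is Gaussian and $\sum_{i\ge1}s^i=\infty$, the error of agent $i$ tends to $p$.*
2. *If $\mu$ is not Gaussian, then for every $\varepsilon>0$ there is a sequence with $\sum_{i\ge1}s^i=\infty$ under which every agent has error less than $\varepsilon$.*

*Proof.* In the Gaussian case, suppose that the variances $z_i$ in the proof of Theorem 1 stay above some $z>0$. Their decrements are then at least $s^iz/(z+s^i)$, which is not summable. Hence $z_i\to0$.

In the non-Gaussian case, Theorem 2 gives a finite hierarchy with total noise at least $1$ and error less than $\varepsilon/2$. Its last report is non-Gaussian by Lemma 3. Repeat with the law of that report and the tolerances $\varepsilon/4,\varepsilon/8,\dots$, and concatenate. By (3), the errors add. ∎

### F. Tracking a Dynamic State

We return to (1) and (2), and allow the extension used in each round to be a measurable function of the public prior. Let $e_k$ denote $x_k$ minus the report of the last agent.

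**Theorem 3.** *Fix the model (1) and $t,\varepsilon>0$.*

1. *Let $x_0$ and $w_k$ be Gaussian, and let $\mathbf s$ have total noise $t$ and mesh at most $s_0$. For any choice of extensions, $\mathbb Ee_k^2\ge\min(q,t)-\sqrt{ts_0}$ for all $k$.*
2. *Let $w_k$ be non-Gaussian. There is $s_0>0$ such that, for every $\mathbf s$ with total noise at most $t$ and mesh at most $s_0$, one can choose $\varepsilon$-extensions from a finite list so that $\mathbb Ee_k^2\le\varepsilon$ for all $k$.*

*Proof.* In the first case, every public prior is Gaussian with variance at least $q$, and Theorem 1 applies.

For the second case, assume $\varepsilon\le1$. Condition on $\mathcal F_{k-1}$ and consider any $\varepsilon$-extension. The differences

$$\hat x^{i-1}-\hat x^i=\mathbb E[v^i\mid y^i]-v^i$$

have zero mean given $y^i,y^{i+1},\dots$, so they are martingale differences in reverse order. Their $L^4$ norms are at most $2\|v^i\|_4$. For martingale differences $D_i$, Burkholder's inequality [18] and Minkowski's inequality give $\|\sum D_i\|_4^2\le C\sum\|D_i\|_4^2$ with a universal $C$. Hence $\mathbb Ee_k^4\le C_t$, where $C_t$ depends only on $t$.

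Put $B=2tC_t/\varepsilon$. Let $\mathcal K$ consist of the centered law of $x_1$ and of all laws of $ae+w_1$, where $e$ is centered, independent of $w_1$, and satisfies $\mathbb Ee^4\le B$. This set is compact in $\mathcal P$, and by Cramér's theorem it contains no Gaussian law. Apply Theorem 2 to $\mathcal K$ with tolerance $\varepsilon/2$.

By Lemma 1, each extension has error below $\varepsilon/2$ on an open set of priors, so finitely many extensions cover $\mathcal K$. Use the first suitable one when the centered public prior is in $\mathcal K$, and use $\mathbf s$ otherwise.

The centered public prior at time $k+1$ is the conditional law of $ae_k+w_{k+1}$ given $\mathcal F_k$. By Markov's inequality, it lies outside $\mathcal K$ with probability at most $C_t/B$. In that event the conditional mean squared error is at most $t$. Thus the mean squared error in every round is at most $\varepsilon/2+tC_t/B=\varepsilon$. ∎

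### G. Priors with Nowhere Dense Support

Gaps in the support of the prior can play the role of maintained atoms, and they require no insertion.

**Theorem 4.** *Let $\mu\in\mathcal P$ have nowhere dense support, and let $t>0$. Then $\mathrm{MSE}(\mu,\mathbf s)\to0$ as the mesh tends to zero, uniformly over hierarchies with total noise at most $t$.*

*Proof.* Let $\nu_i$ be the law of $\hat x^i$, and put $V_i(z)=\mathbb E(x-z)_+-\mathbb E(\hat x^i-z)_+\ge0$. Take an interval $(c-\ell,c+\ell)$ disjoint from the support of $\mu$. Let $I=[c-\ell/4,c+\ell/4]$ and $I'=[c-\ell/2,c+\ell/2]$.

On $(c-\ell,c+\ell)$ we have $V_i''=-\nu_i$, so $V_i$ is nonnegative and concave there. Let $\bar V$ be its supremum on this interval. Its slopes on $I'$ are at most $2\bar V/\ell$ in absolute value, and its values on $I$ are at least $3\bar V/8$. Hence $\nu_i(I')\le22\ell^{-2}\int_IV_i$.

Next, $\mathbb E(\hat x^i-z)_+\ge\mathbb E[\hat x^{i-1}-z;\,y^i>z]$, which gives

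$$V_i(z)-V_{i-1}(z)\le\int|z'-z|\;\mathbb P\big(\sqrt{s^i}N>|z'-z|\big)\,d\nu_{i-1}(z').$$

Integrate over $z\in I$. A point $z'\in I'$ contributes at most $s^i/2$. A point outside $I'$ contributes at most $\omega s^i$, where $\omega\to0$ with the mesh. Thus

$$\int_IV_i\le(1+11\ell^{-2}s^i)\int_IV_{i-1}+\omega s^i .$$

Since $V_0=0$, it follows that $\int_IV_m\le\omega t\,e^{11t/\ell^2}\to0$.

Let $\nu$ be any limit point of the final laws as the mesh tends to zero. Then $\int(z-c)_+\,d\nu=\int(z-c)_+\,d\mu$ for every $c$ outside the support of $\mu$. Such points are dense, so $\nu=\mu$. Compactness in Lemma 1 and (3) finish the proof. ∎

Every scalar law of finite variance, including a Gaussian one, is arbitrarily close in total variation to a law of finite variance with nowhere dense support. To obtain one, condition on the complement of a dense open set of small probability.

## IV. Example and Discussion

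### A. Equal Link Variances

Take $a=0.95$, $q=1$ and total noise $t=3$, as in the experiments of [5], but spread the noise over $m$ equal links.

With Gaussian $x_0$ and $w_k$, Theorem 1 places the error of a round with prior variance $p$ between $\min(p,3)-3/\sqrt m$ and $\min(p,3)$. As $m\to\infty$, the stationary prediction variance tends to the solution of $p=a^2\min(p,3)+1$, which is about $3.71$. The stationary error of the last agent tends to $3$.

Now let $w_k$ be uniform on $[-\sqrt3,\sqrt3]$. The second moments are unchanged, so Kalman filters would perform as before. For Bayesian agents and sufficiently large $m$, Theorem 3 gives extensions with total noise at most $3.01$ and mean squared error at most $0.01$ in every round.

### B. Discussion

These results are consistent with the data processing inequality, which says that information decreases along the chain but not by how much. They are also consistent with [10], where the link variance stays fixed as the depth grows. The sequences in Corollary 1 use links of arbitrarily small variance.

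The following heuristic, which the proofs do not use, explains the role of the Gaussian law. While the law of the report is smooth, a link of small variance acts on it like a step of the backward heat equation. A Gaussian law follows this flow exactly until it collapses to a point. The flow is unstable, however. Linearizing $\Phi_s$ around a flat density, a ripple of frequency $\xi$ is multiplied by

$$(1+s\xi^2)\,e^{-s\xi^2/2},$$

whose maximum is $2/\sqrt e\approx1.21$. Growing ripples separate the reports into clusters. From then on, reporting a posterior mean amounts to rounding to the nearest cluster, which removes the link noise.

This suggests that Theorem 2 may hold for equal links with no insertion at all. We have proved this only for the priors of Theorem 4. Our arguments also give no explicit bound on $s_0$ or on the number of inserted agents. By continuity and Theorem 1, when $\varepsilon<\min(p,t)$, the value $s_0$ must tend to zero as the prior approaches a Gaussian law of variance $p$.

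## V. Conclusions

For a scalar state of finite, positive variance and Gaussian links, the unavoidable accumulation of noise in deep WoM hierarchies characterizes the Gaussian prior. Under any other such prior, a hierarchy of bounded total noise and sufficiently accurate links can be made nearly lossless by inserting agents of arbitrarily small total noise. With non-Gaussian process noise and insertions adapted to the public prior, this remains true uniformly in time.

The main open question is whether the inserted agents can always be dispensed with. Quantitative bounds on the required depth are also open, as is the case of vector-valued states, where the quantile functions used here have no direct substitute.

## References

[1] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal, "AI models collapse when trained on recursively generated data," *Nature*, vol. 631, pp. 755–759, 2024.

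[2] F. Castro, J. Gao, and S. Martin, "Human-AI interactions and societal pitfalls," arXiv:2309.10448.

[3] X. Vives, "How fast do rational agents learn?," *The Review of Economic Studies*, vol. 60, no. 2, pp. 329–347, 1993.

[4] C. Chamley, *Rational Herds: Economic Models of Social Learning*. Cambridge University Press, 2004.

[5] A. Da Col, C. R. Rojas, and V. Krishnamurthy, "On word-of-mouth and private-prior sequential social learning," arXiv:2504.02913, 2025.

[6] V. Krishnamurthy and C. R. Rojas, "Slow convergence of interacting Kalman filters in word-of-mouth social learning," in *60th Annual Allerton Conference on Communication, Control, and Computing*, 2024.

[7] A. Da Col and C. R. Rojas, "Do hierarchical networks actually learn? Insights from word-of-mouth estimation," arXiv:2611.20806, 2026.

[8] K. S. Gomadam and S. A. Jafar, "Optimal relay functionality for SNR maximization in memoryless relay networks," *IEEE Journal on Selected Areas in Communications*, vol. 25, no. 2, 2007.

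[9] G. M. Lipsa and N. C. Martins, "Optimal memoryless control in Gaussian noise: A simple counterexample," *Automatica*, vol. 47, no. 3, 2011.

[10] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Transactions on Information Theory*, vol. 62, no. 1, 2016.

[11] B. Chazelle and C. Wang, "Self-sustaining iterated learning," arXiv:1609.03960, 2016.

[12] S. Sonoda and N. Murata, "Transport analysis of infinitely deep neural network," *Journal of Machine Learning Research*, vol. 20, 2019.

[13] B. Efron, "Tweedie's formula and selection bias," *Journal of the American Statistical Association*, vol. 106, no. 496, 2011.

[14] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Transactions on Information Theory*, vol. 57, no. 8, 2011.

[15] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *Journal of the Royal Statistical Society, Series B*, vol. 54, no. 1, 1992.

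[16] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, no. 2, 1974.

[17] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, vol. 41, 1936.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *The Annals of Probability*, vol. 1, no. 1, 1973.
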